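\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Random target densities on long corridors: monotone swarms collapse without detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A swarm that builds a prescribed density from local measurements should keep working when its domain is enlarged. We determine when it does, for nearest-neighbor rules that are monotone in the local densities. For almost every target with independent, identically distributed values on a long ring or corridor of fixed width, we prove that the swarm settles locally into profiles in detailed balance. This holds in the limit of long domains, long times and many agents per patch, taken in any order. If the rule has no balanced profile except zero, the swarm collapses: the fraction of misplaced agents tends to one. For the noisy comparison rule of Hindes \emph{et al.}, with target values ranging over an interval, collapse occurs at every noise level and every contrast, unless collisions are absent and the noise distribution is logistic near the origin. In particular, Gaussian sensing always leads to collapse. When collisions are weak enough to permit the targets, the worst-case mean-field error of a collapsing comparison rule on a torus of side $L$ is of order $\min(1,sL)$, in any dimension, for small relative noise $s$. Under the same condition, agents that ignore the neighboring patch attain a long-time error bound independent of the domain size, for any number of agents.
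\end{abstract}

\maketitle

\section{INTRODUCTION}

Large groups of simple agents, from bacteria to birds, produce coherent spatial patterns without a coordinator \cite{Vicsek}. Engineered swarms borrow this design largely because it promises scalability. A rule that uses only local information costs each agent the same whatever the size of the group, and one hopes that it also performs equally well.

A basic test of this hope is the formation of a prescribed density. Existing methods use optimized Markov chains \cite{Berman}, mean-field feedback \cite{Survey}, or local differential operators \cite{Emerick}. Hindes, Stantchev, Szwaykowska Kasraie, and Schwartz \cite{Hindes} proposed a minimal physical model. Each agent compares noisy measurements of two adjacent patches, moves toward the larger deficit, and is occasionally displaced by collisions. They asked how close the swarm comes to the target and how fast. Expanding about a uniform target, they found a relative error that does not depend on the target or, at fixed relative sensing noise, on the size of the domain.

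Here we answer the question of accuracy without an expansion, and find that on large domains the answer is very different. On a long ring or corridor with a random target, a swarm with Gaussian sensors misplaces almost all of its agents. It does so however precise the sensors and however faint the target, even if it starts at the target. The cause is a ratchet effect of third order in the contrast, which accumulates with distance.

This failure is an instance of a general law. For every monotone nearest-neighbor rule, we show that the only local states that survive on such domains are in detailed balance, meaning that the mean-field current vanishes on every edge (Theorem~\ref{t:main}). We then classify all versions of the model of Ref.~\cite{Hindes} with symmetric noise (Theorem~\ref{t:class}). We also find the domain size at which failure begins (Theorem~\ref{t:cross}) and give a simpler rule that scales (Theorem~\ref{t:fix}). Targets that are independent in every direction of a large square lattice are not covered.

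The closest earlier results concern quenched disorder. Independent walkers in a recurrent random environment localize on the line \cite{Sinai}. Bolthausen and Goldsheid \cite{BG} extended this behavior to strips, apart from an algebraic family of exceptions. Ben Dor \emph{et al.} \cite{BenDor} showed that a bounded random potential acts on an active particle as a sequence of random ratchets, which is the physical mechanism at work here. They treated interactions by simplified models and simulation. Disordered exclusion processes \cite{Barma,CL} and mass-exchange models \cite{GAP} have also been analyzed. These studies draw on linear equations, explicit stationary measures, or approximations. Our currents are general nonlinear functions, and the stationary law of the finite swarm is unknown, so the proof uses only order and reflection symmetry. It adapts Liggett's comparison method \cite{Liggett,CL} and a symmetry argument of Deroin, Kleptsyn, Navas, and Parwani \cite{DKNP}.

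Section~\ref{s:model} defines the dynamics. Section~\ref{s:results} gives the results and their proofs, except for the proof of Theorem~\ref{t:main}(a), which occupies the Appendix. Section~\ref{s:disc} discusses consequences and open questions.

\section{MONOTONE SWARM DYNAMICS}\label{s:model}

Consider $N$ agents on a connected $k$-regular graph of $M$ patches, and put $n=N/M$. Let $\rho_i$ be the number of agents at patch $i$ divided by $n$, and let $\tau_i>0$ be its target value. Both $\rho$ and $\tau$ have spatial mean one. In the notation of Ref.~\cite{Hindes}, $\rho_i=My_i$ and $\tau_i=M\overline y_i$. The local error is $e_i=\rho_i-\tau_i$.

A \emph{rule} is a function $r_{ab}(x,y)\ge0$ of two target values $a,b>0$ and two densities $x,y\geq0$. For adjacent patches $i\sim j$, the reaction
\begin{equation}
(\rho_i,\rho_j)\longrightarrow(\rho_i-1/n,\;\rho_j+1/n)
\quad\text{has total rate}\quad \frac nk\,r_{\tau_i\tau_j}(\rho_i,\rho_j).
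\end{equation}
We call the rule \emph{monotone} if it is locally Lipschitz, increases strictly from $0$ to $\infty$ in $x$, and is nonincreasing in $y$. Thus crowding encourages departure and does not attract arrivals, as in a misanthrope process \cite{Cocozza}.

The model of Ref.~\cite{Hindes} is the \emph{comparison rule}
\begin{equation}\label{e:rule}
r_{ab}(x,y)=x\left[\alpha F\!\left(\frac{(x-a)-(y-b)}{s}\right)+\beta x\right].
\end{equation}
Here $\alpha>0$ is the measurement rate, $\beta\ge0$ is the collision rate, and $s=M\sigma>0$ is the sensing noise relative to the mean density. Throughout, the noise distribution function $F$ is Lipschitz and strictly increasing, with $F(-z)=1-F(z)$. Reference~\cite{Hindes} analyzes Gaussian $F$. The comparison rule is monotone.

The current along an edge and the net inflow to a patch are
\begin{equation}
J_{ab}(x,y)=r_{ab}(x,y)-r_{ba}(y,x),\qquad
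I_i(\rho)=\sum_{j\sim i}J_{\tau_j\tau_i}(\rho_j,\rho_i).
\end{equation}
For a monotone rule, $J_{ab}$ is strictly increasing in $x$ and strictly decreasing in $y$. The mean-field equations are $d\rho_i/dt=I_i(\rho)/k$, and we refer to them as the case $n=\infty$. A \emph{steady state} is a solution $h\geq0$ of $I_i(h)=0$ for all $i$. This definition makes sense on any finite graph.

We measure performance by the fraction of misplaced agents and its time average,
\begin{equation}
\Err(\rho)=\frac1{2M}\sum_i|e_i|=\frac1M\sum_i(\tau_i-\rho_i)^+,\qquad
\Err_T=\frac1T\int_0^T\EE\,\Err(\rho(t))\,dt .
\end{equation}
Both lie in $[0,1]$. A value near one means that the swarm and the target hardly overlap.

\section{BALANCE, COLLAPSE, AND CROSSOVER}\label{s:results}

\subsection{Uniqueness of the steady state}

We begin with uniqueness, which was left open in Ref.~\cite{Hindes}. It follows by standard reasoning for cooperative systems with a conserved quantity \cite{Mier}.

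\begin{proposition}\label{p:unique}
For a monotone rule on a finite connected graph, there is exactly one steady state of each total mass. A steady state of larger mass is strictly larger at every patch. For the comparison rule, every mean-field solution converges to the steady state of its mass.
\end{proposition}

\begin{proof}
The flow preserves the simplex of densities with a given mass, so a steady state exists by Brouwer's theorem. Let $h,h'$ be steady states, and suppose that $S=\{i:h_i>h_i'\}$ is a nonempty proper subset. On every edge leaving $S$, the current of $h$ exceeds that of $h'$. This is impossible, since both total currents out of $S$ vanish. Exchanging $h$ and $h'$ shows that they are equal or strictly ordered.

For the comparison rule, put $w=\rho(t)-h$. The currents of $\rho(t)$ and $h$ on an edge differ by $a_{ij}(t)w_i-a_{ji}(t)w_j$. The coefficients lie between two positive constants, because the densities are bounded and $F$ is positive and Lipschitz. Hence $w$ obeys the forward equation of a Markov chain whose unit-time transition probabilities are bounded below. Since $\sum_iw_i=0$, it decays exponentially.
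\end{proof}

The same proof applies to irregular graphs with the degree factors of Ref.~\cite{Hindes}.

\subsection{Large domains}

Let $\nu$ be a distribution of target values, with mean one and compact support $\A\subset(0,\infty)$. A \emph{balanced profile} is a function $m:\A\to[0,\infty)$ such that
\begin{equation}\label{e:bal}
J_{ab}\bigl(m(a),m(b)\bigr)=0\qquad\text{for all }a,b\in\A .
\end{equation}
The empty profile $m\equiv0$ is always balanced. Others need not exist, since Eq.~\eqref{e:bal} imposes one condition per pair of values on one unknown per value. Define
\begin{equation}
\Delta=\inf_{m\ \mathrm{balanced}}\int|m(a)-a|\,\nu(da).
\end{equation}

Fix a dimension $d\ge1$ and a width $W\ge1$. Let $\PP$ be the law of the field on $\ZZ^d$ that has independent $\nu$-distributed values on $\ZZ\times\{0,\dots,W-1\}^{d-1}$ and is $W$-periodic in the last $d-1$ directions. Consider a sequence of targets on $d$-dimensional tori, with all sides at least three and values in a fixed compact subset of $(0,\infty)$. We call the sequence \emph{typical} if the target, seen from a uniformly random patch, converges in law to $\PP$.

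The main example is a corridor, that is, an $L\times W\times\dots\times W$ torus, or a ring when $d=1$. Draw all target values independently from $\nu$ and divide them by their average. By the law of large numbers, these targets are almost surely typical as $L\to\infty$. Repeating them periodically in the transverse directions gives typical targets on cubic tori. For $W=1$ these are random stripes.

\begin{theorem}\label{t:main}
Fix a monotone rule.

(a) Take a typical sequence of targets and arbitrary initial conditions, and let $n\to\infty$ and $T\to\infty$ at arbitrary rates, with $n=\infty$ allowed. View $(\tau,\rho)$ from a uniformly random patch at a uniformly random time in $[0,T]$. Under every subsequential limit law,
\[
\rho_v=m(\tau_v)\quad\text{for all }v\in\ZZ^d,
\]
where $m$ is a possibly random balanced profile. Consequently $\liminf\Err_T\ge\Delta/2$. If the empty profile is the only balanced one, then $\Err_T\to1$.

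(b) Conversely, let $m$ be balanced. On every connected regular graph, and for every target with values in $\A$, the mean-field steady state satisfies $\Err\le M^{-1}\sum_i|m(\tau_i)-\tau_i|$.
\end{theorem}

Part (a) is proved in the Appendix. For part (b), note that $h_i=m(\tau_i)$ is a steady state, so it is ordered with the actual steady state $\rho$ by Proposition~\ref{p:unique}. If $\rho\ge h$, then $M\Err\le\sum_i(\tau_i-h_i)^+$. If $\rho\le h$, then $M\Err=\sum_i(\rho_i-\tau_i)^+\le\sum_i(h_i-\tau_i)^+$.

Thus scalability is decided by Eq.~\eqref{e:bal}, which involves neither the graph nor the dynamics. We call the case $\Err_T\to1$ \emph{collapse}. The density at a typical patch then tends to zero, and almost all agents crowd into a vanishing fraction of the domain. The mean-squared error $M^{-1}\sum_ie_i^2$ diverges in time-averaged expectation, since a bounded second moment would keep the mean density equal to one in the limit.

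Because the rates are arbitrary, collapse is uniform. Given $\eta>0$, we have $\Err_T\ge1-\eta$ once $n$ and $T$ exceed thresholds independent of the domain size, provided the local statistics of the target are close enough to $\PP$. This includes the stationary state of the finite swarm. It also includes targets on cubic tori whose transverse periodicity is only approximate, or holds only within large finite cells.

\subsection{Noise shape and collisions}

We now solve Eq.~\eqref{e:bal} for the comparison rule. Call that rule \emph{exceptional} if $\beta=0$ and, for some $\lambda>0$,
\begin{equation}\label{e:logistic}
F(z)=\frac1{1+e^{-z/\lambda}}\qquad\text{for all $z$ near $0$}.
\end{equation}
Logistic acceptance is a familiar way of obtaining detailed balance \cite{Barker}. The next theorem shows that here it is the only way to avoid collapse.

\begin{theorem}\label{t:class}
(a) Suppose that the comparison rule is not exceptional and that $\A$ contains an interval of positive length. Then for every $s>0$, $\Err_T\to1$ in the limit of Theorem~\ref{t:main}(a). This covers Gaussian noise with any $\beta\ge0$, and every $F$ with $\beta>0$.

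(b) If the rule is exceptional, there is an $\epsilon_0>0$, depending only on $F$, with the following property. On every connected regular graph, and for every target with $|\tau_i-1|\le\epsilon_0$, the mean-field steady state satisfies $\Err\le\lambda s\max_i|\log\tau_i|$.
\end{theorem}

Put $G=F-\frac12$ and $\kappa=\beta/\alpha$. The current can then be written as
\begin{equation}\label{e:J}
J_{ab}(x,y)=\alpha(x+y)\left[G\!\left(\frac{x-a-y+b}{s}\right)+V(x,y)\right],\qquad
V(x,y)=\frac{x-y}{2(x+y)}+\kappa(x-y).
\end{equation}

\begin{lemma}\label{l:rigid}
Suppose that a function $\omega$ on an open interval of positive numbers satisfies $G(\omega(x)-\omega(y))=V(x,y)$ for all $x,y$. Then the rule is exceptional.
\end{lemma}

\begin{proof}
With $S=x+y$, the partial derivatives are $V_x=y/S^2+\kappa>0$ and $-V_y=x/S^2+\kappa$. For small $w$, and $y$ near a fixed point of the interval, let $x=R_w(y)$ solve $V(x,y)=w$. This solution is analytic in $(w,y)$, and $R_0$ is the identity. By hypothesis $\omega$ is injective and $\omega(R_w(y))=\omega(y)+G^{-1}(w)$. Therefore $R_w\circ R_{w'}=R_{w'}\circ R_w$ locally.

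Differentiating at $w'=0$ gives $R_w'(y)f(y)=f(R_w(y))$, where $f(y)=1/V_x(y,y)=4y/(1+4\kappa y)$. Since $R_w'=-V_y/V_x$, we obtain, on an open set of pairs $(x,y)$,
\[
0=y(1+4\kappa x)(x+\kappa S^2)-x(1+4\kappa y)(y+\kappa S^2)=\kappa(y-x)^3 .
\]
Hence $\kappa=0$, and $V=\frac12\tanh(u/2)$ with $u=\log(x/y)$. The continuous increasing function $u\mapsto G^{-1}(\frac12\tanh(u/2))$ equals $\omega(x)-\omega(y)$, so it is additive near zero. It therefore equals $\lambda u$ there for some $\lambda>0$, which is Eq.~\eqref{e:logistic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:class}]
(a) A nonzero balanced profile $m$ is positive and continuous, by the continuity and strict monotonicity of $J$. It is injective, since $m(a)=m(b)$ forces $a=b$ in Eqs.~\eqref{e:bal} and \eqref{e:J}. Its range thus contains an open interval. There the function defined by $\omega(m(a))=(a-m(a))/s$ satisfies the hypothesis of Lemma~\ref{l:rigid}. So no such profile exists, and Theorem~\ref{t:main}(a) applies.

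(b) Define $m(a)$ by $m+\lambda s\log m=a$. It lies between $1$ and $a$, so $|m(a)-a|\le\lambda s|\log a|$. At $x=m(a)$ and $y=m(b)$, the argument of $F$ in Eq.~\eqref{e:rule} is $z=\lambda\log(y/x)$. For small $\epsilon_0$, Eq.~\eqref{e:logistic} applies and gives $xF(z)=yF(-z)$. Thus $m$ is balanced on $[1-\epsilon_0,1+\epsilon_0]$, and Theorem~\ref{t:main}(b) applies.
\end{proof}

The mechanism is easy to see on a line. Put $Z=G^{-1}\circ V$. On an edge without current, Eq.~\eqref{e:J} gives
\begin{equation}\label{e:step}
e_{i+1}-e_i=sZ(\rho_i,\rho_{i+1}).
\end{equation}
For small $s$, passing through the target values $a,b,c,a$ therefore shifts the error by about $sH$, where $H=Z(a,b)+Z(b,c)+Z(c,a)$. For Gaussian noise, $G^{-1}(w)=\sqrt{2\pi}\,(w+\pi w^3/3+\cdots)$. For values within $\epsilon$ of one, this gives
\begin{equation}\label{e:H}
H=\frac{\sqrt{2\pi}}{64}\left[\pi(1+4\kappa)^3-4+O(\epsilon)\right](a-b)(b-c)(c-a).
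\end{equation}
The linear theory of Ref.~\cite{Hindes}, valid at fixed $M$ as the contrast tends to zero, does not contain this cubic term. The limits of small contrast and large size do not commute. Collisions can strengthen the ratchet considerably: the coefficient in Eq.~\eqref{e:H} is about $450$ times larger in magnitude at $\beta=\alpha$ than at $\beta=0$.

\subsection{Finite-size crossover}

Next we ask how large a domain the comparison rule can handle. Consider targets with $|\tau_i-1|\le\epsilon$, where $0<\epsilon<1$ and
\begin{equation}\label{e:feas}
4\beta\epsilon<\alpha(1-\epsilon).
\end{equation}
Such a condition is unavoidable. Take a checkerboard target with values $1\pm\epsilon$, and any rule of the form $x(\alpha p+\beta x)$ with $0\le p\le1$. At $\rho=\tau$, every edge carries a current of at least $4\beta\epsilon-\alpha(1-\epsilon)$ from its high end to its low end. If this is positive, no sensing strategy of this form makes the target a steady state.

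Let $\Err^*$ be the supremum of the mean-field steady-state error over these targets. Let $\Phi=\min_{0<|S|\le M/2}|\partial S|/(k|S|)$ be the conductance of the graph, where $\partial S$ is the set of edges leaving $S$. In this subsection and the next, constants depend only on $\alpha,\beta,\epsilon$, and $F$.

\begin{theorem}\label{t:cross}
Consider the comparison rule under condition \eqref{e:feas}.

(a) On every connected regular graph, $\Err^*\le Cs/\Phi$.

(b) If the rule is not exceptional, there are $c,s_0>0$ such that $\Err^*\ge c\min(1,sL)$ on every cubic torus of side $L\ge64$, for all $s\le s_0$.
\end{theorem}

In fixed dimension a cubic torus has $\Phi$ of order $1/L$, so the two bounds match. To keep a given worst-case accuracy, sensor precision must improve in proportion to the linear size of the domain.

\begin{proof}
(a) By Eq.~\eqref{e:feas}, there are $\theta\in(0,1-\epsilon)$ and $c_0>0$ such that $\alpha-4\beta\epsilon(1+\epsilon/x)\ge2c_0$ for all $x\ge x_0=1-\epsilon-\theta$. Put $v_i=\max(e_i,-\theta)$. On an edge with $v_i>v_j$, we have $\rho_i\ge x_0$, $\rho_j\le\rho_i+2\epsilon$, and $z=(e_i-e_j)/s>0$. The current from $i$ to $j$ is then
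\[
J_{ij}=\alpha\left[\rho_i-(\rho_i+\rho_j)F(-z)\right]+\beta(\rho_i^2-\rho_j^2)\ge\rho_i\left[2c_0-C_0F(-z)\right],
\]
where $C_0=\alpha(2+2\epsilon/x_0)$. Choose $z_0>0$ with $C_0F(-z_0)\le c_0$.

In a steady state, the sum of $J_{ij}(v_i-v_j)$ over these edges is zero. Edges with $z<z_0$ have $v_i-v_j\le z_0s$, and together they contribute at least $-C_0z_0skM$. Every other edge contributes at least $c_0x_0(v_i-v_j)$. Hence $\sum_{\rm edges}|v_i-v_j|\le CskM$. Applying the definition of $\Phi$ to the level sets of $v$ gives
\[
\sum_i|v_i-\bar v|\le CsM/\Phi,
\]
where $\bar v$ is a median of $v$.

If $\bar v<-\theta/2$, the left side is at least $M\theta/2$, because $\sum_iv_i\ge0$. The claim then follows from $\Err\le1$. Otherwise $|e_i-\bar v|\le(1+4/\theta)|v_i-\bar v|$, since $e_i\ne v_i$ only when $v_i=-\theta$, and then $|e_i-v_i|\le2$. Finally, $\sum_i|e_i|\le2\sum_i|e_i-\bar v|$ because $\sum_ie_i=0$.

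(b) Condition \eqref{e:feas} says that $|V|<1/2$ on $[1-\epsilon,1+\epsilon]^2$. So $Z$ is continuous there, and $|Z|\le Z_*$ for some $Z_*$. By Lemma~\ref{l:rigid}, some triple $a_1,a_2,a_3\in[1-\epsilon/2,1+\epsilon/2]$ has $H\ne0$, since otherwise $\omega=Z(\cdot,1)$ would satisfy its hypothesis. Reversing the triple if necessary, we assume $H>0$. With $a_4=2-(2a_1+a_2+a_3)/4$, the word
\[
(a_1,a_2,a_3,a_1,a_4,a_4,a_4,a_4)
\]
has mean one and values in the same interval. The cyclic sum of $Z$ along it is $H$.

Let the target depend only on the first coordinate $i\in\{0,\dots,L-1\}$. Starting at $i=0$, repeat the word $K=\lfloor L/16\rfloor$ times. Impose $\tau_{L-1-i}=\tau_i$, and set the remaining values to one. By uniqueness, the steady state has the symmetries of the target. Its current vanishes between $L-1$ and $0$, and hence on every edge.

If $|e_i|\le\epsilon/2-sZ_*$, then $J_{\tau_i\tau_{i+1}}(\rho_i,y)$ has its zero between $y=\tau_{i+1}+e_i\pm sZ_*$. So $|e_{i+1}-e_i|\le sZ_*$. By Eq.~\eqref{e:step} and the continuity of $Z$, there are $\eta,s_0>0$ such that, for $s\le s_0$, one period raises any error in $[-\eta,\eta]$ by at least $sH/2$. The map $e_{8l}\mapsto e_{8l+8}$ is increasing and is the same in each period. Thus the sequence $e_{8l}$, $0\le l<K$, never returns to $[-\eta,\eta]$ after exceeding $\eta$.

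Put $\eta'=\min(\eta,sHK/16)$. At most $4\eta'/(sH)+1\le K/2$ terms of the sequence lie in $[-\eta',\eta']$. Therefore $\Err\ge K\eta'/(4L)\ge c\min(1,sL)$.
\end{proof}

\subsection{A scalable rule}

Theorem~\ref{t:main} suggests a remedy. If $r_{ab}(x,y)=g_a(x)$ does not depend on the destination, then each equation $g_a(m(a))=\text{const}$ defines a balanced profile. So let an agent measure only its own patch, and leave for a random neighbor when it perceives a surplus:
\begin{equation}\label{e:one}
g_a(x)=x\left[\alpha F\!\left(\frac{x-a}{s}\right)+\beta x\right].
\end{equation}
This is a zero-range process \cite{Spitzer}. The agents need not know $F$, $s$, or $\beta$. Let $\mathcal L$ be the identity minus the adjacency matrix divided by $k$, and let $\gamma$ be its smallest positive eigenvalue.

\begin{theorem}\label{t:fix}
Consider rule \eqref{e:one} under condition \eqref{e:feas}. For every connected $k$-regular graph, every target with $|\tau_i-1|\le\epsilon$, every $N$, every initial condition, and all $s,T>0$,
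\[
\Err_T\le C\left(s+\frac kn+\frac{D_0}{\gamma T}\right),\qquad D_0=\frac1M\sum_ie_i(0)^2 .
\]
\end{theorem}

\begin{proof}
Put $\theta=k/(2n)$ and $g_i=g_{\tau_i}(\rho_i)$. We may assume $\theta\le1$. We use the standard $H^{-1}$ energy $Q=\langle e,u\rangle$, where $u=\mathcal L^{-1}e$ and the inverse acts on vectors of mean zero. A jump from $i$ to $j$ changes $Q$ by
\[
\frac2n(u_j-u_i)+\frac1{n^2}\langle\delta_j-\delta_i,\mathcal L^{-1}(\delta_j-\delta_i)\rangle .
\]
The inner product equals $\sup_f[2(f_j-f_i)-\langle f,\mathcal Lf\rangle]$. It is at most $k$, because $\langle f,\mathcal Lf\rangle\ge(f_j-f_i)^2/k$. The drift of $Q$ is therefore at most $-2\sum_ig_i(e_i-\theta)$. Since $Q\ge0$ and $Q(0)\le MD_0/\gamma$,
\begin{equation}\label{e:energy}
\frac1T\int_0^T\EE\sum_ig_i(e_i-\theta)\,dt\le\frac{MD_0}{2\gamma T}.
\end{equation}

By Eq.~\eqref{e:feas}, we can choose $\Lambda$ with $\beta(1+\epsilon)^2<\Lambda<\alpha(1-\epsilon)+\beta(1-\epsilon)^2$. Since $g_a$ is increasing, there are $c_0,z_0>0$ such that $g_i\ge\Lambda+c_0$ when $e_i\ge z_0s$, and $g_i\le\Lambda-c_0$ when $e_i\le-z_0s$. Moreover $g_i\geq0$ always, and $g_i\le3\alpha+9\beta$ when $e_i\le\theta$. These bounds give
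\[
(g_i-\Lambda)(e_i-\theta)\ge c_0|e_i|-C(s+\theta)
\]
for every value of $e_i$. Sum over $i$, use $\sum_ie_i=0$, and apply Eq.~\eqref{e:energy}.
\end{proof}

The three terms correspond to the scales identified in Ref.~\cite{Hindes}: a sensing error, a quantization floor, and a time set by the Fiedler eigenvalue. For rule \eqref{e:one} they control the error uniformly in the size of the domain.

\section{DISCUSSION}\label{s:disc}

A local rule can be globally stable on every finite graph, and accurate in linear theory, and still fail completely on large domains. For monotone rules, the deciding property is the existence of a balanced profile near the target. The comparison rule has one only for a particular shape of noise, and any positive collision rate destroys it. Discarding the measurement of the neighboring patch restores it. In an experiment, the ratchet could be detected by repeating a three-valued target along a closed-ended track and looking for the tilt in the error predicted by Eqs.~\eqref{e:step} and \eqref{e:H}.

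Several questions remain. First, our proof compares densities across a cross section of bounded size. It shows that collapsing targets exist in every dimension, but it does not treat fully independent targets on large square or cubic lattices. Work on disordered active matter \cite{Ro} suggests that the answer there depends on the dimension. Second, Theorem~\ref{t:main}(a) gives no rate of collapse. Third, Theorems~\ref{t:main}(b), \ref{t:class}(b), and \ref{t:cross} concern the mean-field system. A rule that is balanced at that level may still have a ratchet of order $1/n$. Theorem~\ref{t:fix} excludes its accumulation for rule \eqref{e:one}, but a classification at fixed $n$ is open.

\appendix
\section{APPENDIX}

Here we prove Theorem~\ref{t:main}(a). We first show that steady states on a random strip, unless balanced, wander through the whole range between two consecutive balanced profiles. We then show that the limiting swarm cannot cross these states. Together these facts leave only balanced profiles compatible with translation invariance.

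\subsection{Levels and transfer maps}

For $a,b\in\A$ and $x\ge0$, let $\varphi_{ab}(x)$ be the unique $y$ with $J_{ab}(x,y)=0$. It exists because $J_{ab}(x,0)\ge0$ and $J_{ab}(x,y)\to-\infty$ as $y\to\infty$. Each $\varphi_{ab}$ is an increasing homeomorphism of $[0,\infty)$. These maps are jointly continuous, with $\varphi_{ba}=\varphi_{ab}^{-1}$ and $\varphi_{aa}=\mathrm{id}$.

Fix $o\in\A$ and put $m_c(a)=\varphi_{oa}(c)$. A density $x$ at a patch with target $a$ has \emph{level} $c$ if $x=m_c(a)$. The balanced profiles are exactly the $m_c$ with $c\in B$, where $B$ is the set of common fixed points of the maps
\[
\psi_{ab}=\varphi_{bo}\circ\varphi_{ab}\circ\varphi_{oa},\qquad a,b\in\A .
\]
The set $B$ is closed and contains $0$. A \emph{gap} is a component $\Gamma=(c_-,c_+)$ of $[0,\infty)\setminus B$, where $c_+=\infty$ is allowed. There are at most countably many gaps.

We work on the strip $\ZZ\times(\ZZ/W\ZZ)^{d-1}$ with target values in $\A$, keeping loops and double edges if $W\le2$. Functions on the strip are identified with periodic functions on $\ZZ^d$. \emph{Layer} $i$ consists of the patches with first coordinate $i$, and its \emph{base} is $(i,0)$. A \emph{window} is a finite interval of layers or the whole strip. A \emph{state} on a window is a steady state of the induced graph with zero total current between consecutive layers. On finite windows the last condition is automatic. A \emph{$\Gamma$-state} is a state with all levels in $\Gamma$. We write $X_i(h)$ for the level of $h$ at the base of layer $i$.

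\begin{lemma}\label{l:harnack}
For each $x\in\Gamma$ there are $x',x''\in\Gamma$, independent of the target and the window, with the following property. In any $\Gamma$-state, the neighbors of a patch of level at least $x$ have level at least $x'$, and the neighbors of a patch of level at most $x$ have level at most $x''$.
\end{lemma}

\begin{proof}
Suppose that, along a sequence of examples, $v$ has level at least $x$ and the level of a neighbor $w$ tends to $c_-$. All levels exceed $c_-$, and $m_{c_-}$ is balanced. So every current into $w$ has nonnegative lower limit. The current from $v$ has lower limit at least $\min_{a,b}J_{ab}(m_x(a),m_{c_-}(b))>0$. This contradicts $I_w=0$. If $c_+<\infty$, the second claim follows in the same way.

For $c_+=\infty$, note that in any state a bound on $h_v$ bounds the outgoing rates at $v$. It therefore bounds each incoming rate $r_{\tau_w\tau_v}(h_w,h_v)$. By monotonicity and the compactness of $\A$, this bounds $h_w$ and its level.
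\end{proof}

On a finite window $[i,j]$, Proposition~\ref{p:unique} orders the states strictly by mass, so they depend continuously on the mass. By the last paragraph, each coordinate increases from $0$ to $\infty$. Hence the \emph{transfer map}
\[
\Psi_{ij}:X_i(h)\longmapsto X_j(h)
\]
is an increasing homeomorphism of $[0,\infty)$. It depends only on the target in the window, and does so continuously, by uniqueness and the same bounds. Balanced profiles give states. So a state on $[i,j]$ with one level in $\Gamma$ is a $\Gamma$-state, and $\Psi_{ij}(\Gamma)=\Gamma$.

Reflecting the window preserves $\PP$ and replaces $\Psi_{ij}$ by its inverse. Also, either $\Psi_{ij}(x)\ge x$ or $\Psi_{ij}^{-1}(x)\ge x$. As in the proof of Proposition 4.2 of Ref.~\cite{DKNP}, it follows that
\begin{equation}\label{e:half}
\PP\bigl(\Psi_{ij}(x)\ge x\bigr)\ge\tfrac12 .
\end{equation}

Transfer maps on a strip do not compose exactly, and we need a substitute. For $x,y\in\Gamma$, write $x\ll y$ if the following holds for every target: whenever two $\Gamma$-states share a layer $i$, with $X_i(h')\le x$ and $X_i(h)\ge y$, we have $h'<h$ on that entire layer. Iterating Lemma~\ref{l:harnack} across a layer shows that each $x\in\Gamma$ admits $x',x''\in\Gamma$ with $x'\ll x\ll x''$.

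Two states cannot satisfy $h>h'$ on all of layer $i$ and $h<h'$ on all of a layer $j>i$. To see this, let $S$ consist of the layers before $i$, together with the patches of $[i,j]$ where $h>h'$. All edges leaving $S$ lie within $[i,j]$, and on each of them $h$ has a larger current than $h'$. Yet both total currents out of $S$ vanish. Apply this with one of the two states defined on $[i,j]$ and having base level $t$ in layer $i$. For any $\Gamma$-state $h$ whose window contains $[i,j]$, we obtain
\begin{align}
t\ll X_i(h)\ \text{ and }\ u\ll\Psi_{ij}(t)\quad&\Longrightarrow\quad X_j(h)>u,\label{e:up}\\
X_i(h)\ll t\ \text{ and }\ \Psi_{ij}(t)\ll u\quad&\Longrightarrow\quad X_j(h)<u.\label{e:down}
\end{align}

\subsection{Random ratchets}

\begin{lemma}\label{l:ratchet}
For all $x,y\in\Gamma$,
\[
\liminf_{l\to\infty}\PP\bigl(\Psi_{0l}(x)>y\bigr)\ge\tfrac14,\qquad
\liminf_{l\to\infty}\PP\bigl(\Psi_{0l}(y)<x\bigr)\ge\tfrac14 .
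\]
\end{lemma}

\begin{proof}
The two probabilities are equal by reflection, so we treat the first. Choose $x_2\ll x_1\ll x$ and $y\ll y_1\ll y_2$. By Lemma~\ref{l:harnack}, there are $x_3,y_3\in\Gamma$ such that, in every $\Gamma$-state,
\[
X_i\ge x_2\ \Longrightarrow\ X_{i+1}\ge x_3,\qquad X_i\ge y_3\ \Longrightarrow\ X_{i+1}\ge y_2 .
\]
Choose $x_4\ll x_3$ and $y_3\ll y_4$.

The orbit of $x_4$ under the group generated by the $\psi_{ab}$ has supremum $c_+$, because a finite supremum is a common fixed point. Since $\psi_{ab}^{-1}=\psi_{ba}$, some composition of these maps sends $x_4$ above $y_4$. It has the form $\varphi_{a_{K-1}a_K}\circ\dots\circ\varphi_{a_1a_2}$ with $a_1=a_K=o$. This is the transfer map of a block of $K$ layers whose $j$th layer has the constant target $a_j$. Call a block of $K$ layers \emph{good} if its transfer map sends $x_4$ above $y_4$. By continuity, and because $\A$ is the support of $\nu$, a block is good with probability $p_*>0$.

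Suppose that $[p,q]\subset[1,l-1]$ is good, and that $\Psi_{0,p-1}(x_1)\ge x_1$ and $\Psi_{q+1,l}(y_1)\ge y_1$. Consider the state on $[0,l]$ with $X_0=x$. Three applications of Eq.~\eqref{e:up} give, in turn,
\[
X_{p-1}>x_2,\quad X_p\ge x_3,\quad X_q>y_3,\quad X_{q+1}\ge y_2,\quad X_l>y .
\]
The three windows carry independent targets. By Eq.~\eqref{e:half}, the event $E_l=\{\Psi_{0l}(x)>y\}$ has conditional probability at least $1/4$ given that $[p,q]$ is good.

Now place $\lfloor(l-1)/K\rfloor$ disjoint blocks in $[1,l-1]$, and let $f_l$ be the fraction that are good. Then $\EE[f_l\mathbf 1_{E_l}]\ge p_*/4$. Since $f_l\to p_*$ in $L^1$, the claim follows.
\end{proof}

\begin{lemma}\label{l:states}
For $\PP$-almost every target, every gap $\Gamma$, and every $c\in\Gamma$, there is a $\Gamma$-state $h$ on the whole strip with $X_0(h)=c$. Every such state satisfies $\liminf X_i(h)=c_-$, both as $i\to\infty$ and as $i\to-\infty$.
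\end{lemma}

\begin{proof}
Take the states on $[-R,R]$ with $X_0=c$. By Lemma~\ref{l:harnack}, the level at each fixed patch stays in a compact subset of $\Gamma$. A subsequential limit as $R\to\infty$ gives $h$.

For fixed $x,y\in\Gamma$, Lemma~\ref{l:ratchet} shows that with probability at least $1/4$ we have $\Psi_{0l}(y)<x$ for infinitely many $l$. These events decrease as $x\downarrow c_-$ and $y\uparrow c_+$, so their intersection also has probability at least $1/4$. By ergodicity, almost surely the intersection occurs with layer $0$ replaced by some layer $p$. Given $u\in\Gamma$, choose $x\ll u$ and $X_p(h)\ll y$. Equation~\eqref{e:down} gives $X_{p+l}(h)<u$ infinitely often. The other direction follows by reflection.
\end{proof}

\subsection{Comparison with the swarm}

Extend the configurations on the tori periodically to $\ZZ^d$. The laws in Theorem~\ref{t:main}(a) are translation invariant, and they are tight because $\EE\rho_v=1$. Let $\mu$ be a subsequential limit. It is translation invariant, its target marginal is $\PP$, and $\EE_\mu\rho_0\le1$. Let $\mu^\tau$ be the conditional law of $\rho$ given $\tau$, with expectation $\EE^\tau$. Transverse translations by $W$ fix $\tau$, so they almost surely preserve $\mu^\tau$.

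The next lemma is the only place where the time evolution enters.

\begin{lemma}\label{l:inflow}
For almost every $\tau$, we have $\EE^\tau[\chi(\rho_v)I_v(\rho)]\le0$ for all $v$, whenever $\chi$ is the indicator of a bounded interval $[0,t)$ or $[0,t]$.
\end{lemma}

\begin{proof}
Let $f\ge0$ be a continuous function of finitely many target values. Let $u\ge0$ be continuous on $\mathbb R$ with compact support, and put $U(x)=\int_0^xu$. On a torus, let $f_i$ denote $f$ evaluated on the target seen from $i$, and abbreviate $r_{ij}=r_{\tau_i\tau_j}(\rho_i,\rho_j)$. The observable $M^{-1}\sum_if_iU(\rho_i)$ is uniformly bounded, so the time average of its expected drift is $O(1/T)$. That drift is
\[
\frac1{kM}\sum_if_i\sum_{j\sim i}\Bigl\{r_{ji}\,n\bigl[U(\rho_i+\tfrac1n)-U(\rho_i)\bigr]-r_{ij}\,n\bigl[U(\rho_i)-U(\rho_i-\tfrac1n)\bigr]\Bigr\}.
\]
The difference quotients are nonnegative, vanish for large $\rho_i$, and converge uniformly to $u$. For $n=\infty$ they are replaced by $u$. Where they are nonzero, $r_{ij}$ is bounded, since it is nonincreasing in $\rho_j$.

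Replacing $r_{ji}$ by $\min(r_{ji},R)$ can only decrease the drift, and it allows us to pass to the weak limit. Letting $R\to\infty$ by monotone convergence gives
\[
\EE_\mu\Bigl[f\,u(\rho_0)\sum_{w\sim0}r_{w0}\Bigr]\le\EE_\mu\Bigl[f\,u(\rho_0)\sum_{w\sim0}r_{0w}\Bigr]<\infty .
\]
Since $f$ is arbitrary, the same inequality holds conditionally on $\tau$. For almost every $\tau$ it holds simultaneously at all patches and for all piecewise linear $u$ with rational data. Each $\chi$ is a bounded pointwise limit of such functions with a common compact support, and dominated convergence completes the proof.
\end{proof}

Let $B_0$ be a countable dense subset of $B$ that contains all finite endpoints of gaps. The following argument is a version of the counting of discrepancies in Refs.~\cite{Liggett,CL}.

\begin{lemma}\label{l:order}
For almost every $\tau$, the following holds. Let $h$ be a state from Lemma~\ref{l:states}, or let $h_v=m_c(\tau_v)$ with $c\in B_0$. Then, $\mu^\tau$-almost surely, either $\rho<h$ everywhere, or $\rho=h$, or $\rho>h$ everywhere.
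\end{lemma}

\begin{proof}
Put $p_v=\min(\rho_v,h_v)$. Let $q_i(h)$ be the $\EE^\tau$-expectation of the total current of $p$ from layer $i$ to layer $i+1$, summed over one transverse period. Let $\chi_v$ be either $\mathbf 1\{\rho_v<h_v\}$ or $\mathbf 1\{\rho_v\le h_v\}$, and define
\[
D_v=\chi_vI_v(\rho)-I_v(p).
\]
If $\chi_v=1$, then $p_v=\rho_v$ and $p\le\rho$. So $D_v\ge0$, strictly if some neighbor has $\rho_w>h_w$. If $\chi_v=0$, then $p_v=h_v$ and $p\le h$. So $D_v=I_v(h)-I_v(p)\ge0$, strictly if some neighbor has $\rho_w<h_w$.

Sum over one period of layer $i$. The transverse currents of $p$ cancel in expectation, by the periodicity of $h$ and $\mu^\tau$. Lemma~\ref{l:inflow} then gives
\[
q_i(h)-q_{i-1}(h)\ge\sum_v\EE^\tau D_v\ge0 .
\]
It suffices to show that $q_i(h)$ is constant in $i$. Indeed, all $D_v$ then vanish almost surely for both choices of $\chi_v$. So each of the sets $\{\rho<h\}$ and $\{\rho>h\}$ is empty or all of $\ZZ^d$.

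For $h=m_c(\tau)$ with $c\in B_0$, the sequence $q_i$ is bounded and stationary under $\PP$. Its increments are nonnegative with mean zero, so it is almost surely constant.

For a $\Gamma$-state, Lemmas~\ref{l:harnack} and \ref{l:states} provide sequences $i\to\pm\infty$ along which all levels in layers $i$ and $i+1$ tend to $c_-$. Since $J$ is uniformly continuous on bounded sets, $q_i(h)-q_i(m_{c_-}(\tau))\to0$ along them. The monotone sequence $q_i(h)$ thus has the same limit at both ends, and is constant.
\end{proof}

\subsection{Completion of the proof}

Let $Y_v$ be the level of $\rho_v$, and suppose that $\mu(Y_0\in\Gamma)>0$ for some gap. Apply Lemma~\ref{l:order} at the finite endpoints of $\Gamma$. It shows that this event agrees almost surely with the translation-invariant event that all $Y_v$ lie in $\Gamma$. Let $\mu'$ be $\mu$ conditioned on it. The target marginal of $\mu'$ is translation invariant and absolutely continuous with respect to the ergodic law $\PP$, so it equals $\PP$.

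Choose $x<y$ in $\Gamma$ with $\mu'(x<Y_0<y)>0.9$, and then choose $x'\ll x$ and $y\ll y'$. For large $l$, Lemma~\ref{l:ratchet} gives
\[
\mu'\bigl(Y_0>x,\ \Psi_{0l}(x')>y'\bigr)>0.24-0.1=0.14 .
\]
For fixed $\tau$, take a state $h$ from Lemma~\ref{l:states} with $X_0(h)=x$. On the displayed event, Lemma~\ref{l:order} gives $\rho>h$ almost surely, and Eq.~\eqref{e:up} gives $X_l(h)>y$. Hence $\mu'(Y_{(l,0)}>y)>0.14$. By translation invariance this probability is less than $0.1$, a contradiction.

Therefore all $Y_v$ lie in $B$ almost surely. If $Y_v<Y_w$, then $[Y_v,Y_w]$ would contain a point of $B_0$, contrary to Lemma~\ref{l:order}. So all levels equal one random $c\in B$, and $\rho_v=m_c(\tau_v)$ for all $v$.

Finally, $c$ is translation invariant, so the ergodicity argument above shows that it is independent of $\tau$. The function $(\tau_0-\rho_0)^+$ is bounded and continuous, and $\EE_\mu\rho_0\le1=\EE_\mu\tau_0$. Along the subsequence, therefore,
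\[
\Err_T\longrightarrow\EE_\mu(\tau_0-\rho_0)^+\ge\tfrac12\,\EE_\mu|\tau_0-m_c(\tau_0)|\ge\Delta/2 .
\]
If $B=\{0\}$, the limit is $\EE_\mu\tau_0=1$. This proves Theorem~\ref{t:main}(a).

\end{document}
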